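\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The Symmetries of the Oracle of DLphi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Oracle of DLphi uses the axiom of choice to produce a neural network that almost surely predicts missing labels of completely arbitrary data on $[0,1]^d$. We show that its predictions can be made both local and equivariant under any solvable group of homeomorphisms of $\R^d$, with only countably many errors. For Lie groups of diffeomorphisms this is the exact limit: an equivariant oracle exists if and only if the identity component is solvable. In particular, an oracle can respect all rigid motions if and only if $d\le 2$. The same dichotomy holds for predicting the present from the past. As a consequence, we answer in ZFC a question of Bajpai and Velleman on analytic changes of time, which had been answered only under the continuum hypothesis.
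\end{abstract}

\section{Introduction}

An oracle should not change its mind when the visitor turns the page sideways. The aim of this paper is to find out when this can be arranged.

Alfke et al.\ \cite{DLphi} proved that there is a learning rule with the following ability. Every point of $[0,1]^d$ carries a label, on which no assumption is made, and the labels of finitely many random points are hidden. From the remaining data the rule produces a ReLU network that almost surely returns all hidden labels exactly. The rule is based on an arbitrary choice of representatives. Its prediction at a point may therefore depend on labels far away, and on where the origin and the coordinate axes were placed.

Practical learning methods are designed to avoid both effects. A convolutional layer is \emph{local}, since it inspects only a small window around each point. It is also \emph{equivariant}, since shifting the input shifts the output. We will see that the oracle can be given both properties, with arbitrarily small windows and with any solvable group of homeomorphisms in place of the shifts. We will also see that a connected Lie group of diffeomorphisms which is not solvable defeats every oracle, even one that sees all remaining data and has only two labels to choose from. In other words, there is an oracle for images that is indifferent to rotations, and there is none for volumes.

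\subsection{Related work}

The result that we strengthen is \cite[Theorem 3.3]{DLphi}. Its set-theoretic core is the Gabay--O'Connor strategy for infinite hat puzzles, see \cite{HTbook}. Hardin and Taylor \cite{HT08} showed that an arbitrary function on $\R$ can be predicted from its past at all but countably many times. In \cite{HT09} they obtained local predictors on topological spaces, with no symmetry requirement. For equivariance in deep learning we refer to \cite{CW}.

Equivariant prediction of arbitrary functions has been studied on the line under the name of \emph{anonymity}. There, a predictor that sees only the past is called \emph{good} if its errors form a null set for every function. Good predictors exist for the group of shifts \cite{HTbook} and, by work of Bajpai and Velleman \cite{BV}, for the group of increasing affine maps. The most general positive result known to us is due to Cox and Elpers \cite[Theorem 5]{CE}. It covers groups of increasing homeomorphisms whose commutator subgroup acts freely and whose non-trivial elements have at most one fixed point. By H\"older's theorem these groups are metabelian. Theorem \ref{thm:main} below removes both fixed-point conditions and allows any derived length. Its local version holds in every dimension.

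In the negative direction, there is in general no good predictor for all smooth increasing bijections \cite{BV}, or even for the infinitely Lipschitz diffeomorphisms \cite{CE}. Bajpai and Velleman asked what happens for increasing analytic functions. Cody, Cox and Lee \cite{CCL} showed that the continuum hypothesis rules out a good predictor in this case. They also showed that the existence of their main tool, a sparse analytic system, is equivalent to the continuum hypothesis; see \cite{ABCC} for an extension to quasi-analytic classes. Corollary \ref{cor:analytic} rules out a good predictor in ZFC, using two labels and a three-dimensional group.

\subsection{Notation}

We work in ZFC and write $\cont$ for the cardinality of $\R$. Countable sets may be finite. Measure on $\R^n$ is Lebesgue measure, and $Y^{\R^d}$ is the set of all maps from $\R^d$ to a set $Y$ of labels. For homeomorphisms $g,h$ of $\R^d$ we write $gx$ for $g(x)$ and $gh$ for $g\circ h$. Under locally uniform convergence, the homeomorphisms of $\R^d$ form a separable metrisable topological group, see \cite{Arens}. Lie groups are second countable, and $G^0$ is the identity component of $G$. By a \emph{Lie transformation group} we mean a Lie group acting faithfully and continuously on $\R^d$ by homeomorphisms that preserve null sets, for instance by $C^1$ diffeomorphisms.

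\section{Neural Networks}

One hidden layer will be enough for our purposes.

\begin{definition}
For $\varrho\colon\R\to\R$, a \emph{shallow network with activation function $\varrho$} is a function of the form
\[
\Phi(x)=\sum_{i=1}^m c_i\,\varrho(\langle w_i,x\rangle+b_i),\qquad x\in\R^d,
\]
where $m\in\N$, $w_i\in\R^d$ and $b_i,c_i\in\R$. We write $\mathcal{SN}_{d,\varrho}$ for the vector space of these functions.
\end{definition}

We use the universal approximation theorem in its uniform version.

\begin{theorem}[\cite{Leshno}]\label{thm:uat}
If $\varrho$ is continuous and not a polynomial, then $\mathcal{SN}_{d,\varrho}$ is dense in $C(K)$ for every compact $K\subset\R^d$.
\end{theorem}

It is a standard consequence that one can approximate and interpolate at the same time.

\begin{lemma}\label{lem:interp}
Let $\varrho$ be as in Theorem \ref{thm:uat}, $1\le p<\infty$ and $\epsilon>0$. For every finite $X\subset\R^d$ and every $u\colon\R^d\to[0,1]$ there is $\Phi\in\mathcal{SN}_{d,\varrho}$ with $\Phi=u$ on $X$ and, if $u$ is measurable on $[0,1]^d$, with $\|\Phi-u\|_{L^p([0,1]^d)}<\epsilon$.
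\end{lemma}

\begin{proof}
The restrictions of shallow networks to $X$ form a dense subspace of $\R^X$, hence all of it. This gives the interpolation. In particular, for each $x\in X$ there is a network $\Phi_x$ equal to $1$ at $x$ and to $0$ on $X\setminus\{x\}$. In the measurable case, take a continuous $\psi$ on $\R^d$ with $\|\psi-u\|_{L^p([0,1]^d)}<\epsilon/2$. After adding narrow bumps we may assume that $\psi=u$ on $X$. Let $\Psi$ be a network with $|\Psi-\psi|<\delta$ on $[0,1]^d\cup X$. For small $\delta$, the network $\Psi+\sum_{x\in X}(u(x)-\Psi(x))\Phi_x$ is as required.
\end{proof}

\section{Main Results}

To give the symmetries room to act, we let the data live on all of $\R^d$. Data on the cube can be extended by a constant. Throughout, $G$ is a group of homeomorphisms of $\R^d$ and $Y$ is a non-empty set. We need two notions of oracle. The first is the weak one, for which we prove impossibility.

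\begin{definition}\label{def:learner}
A \emph{learner} assigns to every finite $X\subset\R^d$ and every $f\in Y^{\R^d}$ a map $L(X,f)\colon X\to Y$ that depends only on $X$ and on the restriction of $f$ to $\R^d\setminus X$. It \emph{succeeds for $f$} at $(x_1,\dots,x_k)$ if $L(X,f)=f|_X$ for $X=\{x_1,\dots,x_k\}$. It is \emph{$G$-equivariant} if
\[
L(X,f\circ g)(x)=L(gX,f)(gx)\quad\text{for all $X$, $f$, $g\in G$ and $x\in X$.}
\]
\end{definition}

The second is the strong one, for which we prove existence.

\begin{definition}\label{def:predictor}
A map $P\colon Y^{\R^d}\to Y^{\R^d}$ is a \emph{local predictor} if $Pf(x)=Ph(x)$ whenever $f=h$ on $U\setminus\{x\}$ for some open $U\ni x$. For $d=1$ it is \emph{causal} if $Pf(x)=Ph(x)$ already whenever $f=h$ on $(r,x)$ for some $r<x$. It is \emph{$G$-equivariant} if $P(f\circ g)=(Pf)\circ g$ for all $f$ and all $g\in G$. Its \emph{error set} for $f$ is
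\[
E_f=\{x\in\R^d: Pf(x)\ne f(x)\}.
\]
\end{definition}

In plain words, a local predictor sees an arbitrarily small window around $x$ with the centre removed, and a causal one sees only the left half of that window. Changing finitely many labels does not change $Pf$ at all. Hence $L(X,f)=(Pf)|_X$ is a learner, it is equivariant if $P$ is, and it succeeds whenever $X$ misses $E_f$.

\begin{theorem}\label{thm:main}
Let $G$ be a group of homeomorphisms of $\R^d$ that has a solvable normal subgroup of countable index.
\begin{enumerate}
\item[(i)] For every non-empty set $Y$ there is a $G$-equivariant local predictor $P$ such that $E_f$ is countable for every $f\in Y^{\R^d}$. If $d=1$ and all elements of $G$ are increasing, then $P$ can be chosen causal.
\item[(ii)] Let $Y=[0,1]$ and let $P$ be as in (i). Let $\varrho$ be continuous and not a polynomial, $1\le p<\infty$ and $\epsilon>0$. There is a map $\mathcal L$ with values in $\mathcal{SN}_{d,\varrho}$ such that, for every finite $X\subset\R^d$ and all $f,\tilde f\in Y^{\R^d}$ that differ at only finitely many points,
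\begin{equation}\label{eq:test}
\mathcal L(X,\tilde f)(x)=Pf(x)\quad\text{for all }x\in X,
\end{equation}
and, if $f$ is measurable on $[0,1]^d$,
\begin{equation}\label{eq:train}
\|\mathcal L(X,\tilde f)-f\|_{L^p([0,1]^d)}<\epsilon.
\end{equation}
\end{enumerate}
In particular, if each point of $X$ is drawn from an atomless distribution, then almost surely $\mathcal L(X,\tilde f)=f$ on $X$.
\end{theorem}

The main theorem of \cite{DLphi} follows by taking $G$ trivial, $\varrho(t)=\max\{0,t\}$, $p=1$, and $\tilde f$ equal to $0$ on $X$ and to $f$ elsewhere.

\begin{proof}
Let $N$ be the solvable normal subgroup, and let $N=N_0\supset N_1\supset\dots\supset N_s=\{\id\}$ be its derived series. Each $N_k$ is normal in $G$. Let $\mathcal H$ be the countable family consisting of the cosets of $N$ in $G$ and the groups $N_k$.

A \emph{window} at $x$ is a set $U\setminus\{x\}$ with $U\ni x$ open in the local case, and an interval $(r,x)$ with $r<x$ in the causal case. In both cases two windows at $x$ intersect in a window at $x$, each $g\in G$ maps windows at $x$ to windows at $gx$, and a window contains a window at each of its points.

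A \emph{conflict} of $f$ is a pair $(x,g)\in\R^d\times G$ such that $f\circ g=f$ on a window at $x$, but $f(gx)\ne f(x)$. In that case $(gx,g^{-1})$ is a conflict too. An equivariant predictor that sees only windows must err at $x$ or at $gx$, so the main task is to prove the following.

\medskip\noindent\textbf{Claim.} \emph{For every $f$ there is a countable set $C_f$ such that every conflict $(x,g)$ of $f$ has $x\in C_f$ or $gx\in C_f$.}

\medskip
The idea is that a conflict outside $C_f$ produces approximate symmetries of $f$ which are close to the identity and move $x$. The conflict then prevents them from commuting, and this pushes them down the derived series.

\step{Step 1: The claim in the local case.}
Put $\Delta(g)=\{z: f(gz)\ne f(z)\}$. Then
\begin{equation}\label{eq:cocycle}
\Delta(hg)\subset\Delta(g)\cup g^{-1}\Delta(h),\qquad \Delta(g^{-1})=g\Delta(g).
\end{equation}
For $H\in\mathcal H$, an open ball $U$ with rational centre and radius, and $B\in\N$, let
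\[
W(H,U,B)=\{u\in H: |\Delta(u)\cap U|\le B\},
\]
and choose a countable dense subset $Q(H,U,B)$ of it. Let $C_f$ be the union of the finite sets $\Delta(u)\cap U$ over all $H,U,B$ and all $u\in Q(H,U,B)$. This set is countable, and it has the following property.
\begin{itemize}
\item[(A)] If $x\in U\setminus C_f$, then the elements $u$ with $f(ux)=f(x)$ are dense in $W(H,U,B)$.
\end{itemize}

Call a convergent sequence $(g_n)$ in $G$ \emph{tame at $x$} if there are an open $U\ni x$ and $B\in\N$ with $|\Delta(g_n)\cap U|\le B$ for all large $n$. If $g_n\to g$ is tame at $x$ and $(h_n)$ is tame at $gx$, then $(h_ng_n)$ is tame at $x$ and $(g_n^{-1})$ is tame at $gx$. Indeed, let $U\ni x$ and $V\ni gx$ witness the two assumptions. For large $n$, the maps $g_n$ send a fixed neighbourhood of $x$ into $V$, and the maps $g_n^{-1}$ send a fixed neighbourhood of $gx$ into $U$. Both assertions now follow from \eqref{eq:cocycle}.

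Call $x$ \emph{$k$-mobile} if there is a sequence $a_n\to\id$ in $N_k$ that is tame at $x$ and has $a_nx\ne x$ for all $n$. If moreover $x\notin C_f$, then we can arrange that $f(a_nx)=f(x)$ for all $n$. To see this, note that a tail of the sequence lies in a single set $W(N_k,U,B)$ with $x\in U$. By (A), each of its terms can be replaced by an arbitrarily close element $u$ of that set with $f(ux)=f(x)$, and a sufficiently close element still moves $x$.

Suppose that $(x,g)$ is a conflict and that neither $x$ nor $y=gx$ lies in $C_f$. We show by induction that $x$ and $y$ are $k$-mobile for all $k\le s$. This is absurd for $k=s$. By the symmetry between $(x,g)$ and $(y,g^{-1})$, it suffices at each stage to draw the conclusion for $x$. Note that the constant sequences $g$ and $g^{-1}$ are tame at $x$ and at $y$, respectively.

We have $g\in W(gN,U,1)$ for a small rational ball $U\ni x$. By (A) there are $u_n\to g$ in this set with $f(u_nx)=f(x)\ne f(gx)$. The sequence $g^{-1}u_n$ shows that $x$ is $0$-mobile.

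Now let $k<s$, and let $(a_n)$ and $(a_n')$ witness that $x$ and $y$ are $k$-mobile, with $f(a_nx)=f(x)$ and $f(a_n'y)=f(y)$. Put $b_n=g^{-1}a_n'g\in N_k$. Then $b_n\to\id$ is tame at $x$, and $b_nx\ne x$. For large $n$ the point $b_nx$ lies in the window on which $f\circ g=f$, so that
\begin{equation}\label{eq:b}
f(b_nx)=f(gb_nx)=f(a_n'y)=f(y).
\end{equation}
Both $a_nx$ and $b_nx$ converge to $x$ and differ from $x$. After passing to subsequences, we may therefore assume that \eqref{eq:b} holds for all $n$, and that there are an open $U\ni x$ and $B\in\N$ as follows. All sets $\Delta(a_n)\cap U$ and $\Delta(b_n)\cap U$ have at most $B$ elements, the points $a_nx$ are distinct points of $U$, and so are the points $b_nx$.

Fix $n$ and consider the $(2B+1)^2$ pairs $(i,j)\in\{n,\dots,n+2B\}^2$. At most $B(2B+1)$ of them have $a_ix\in\Delta(b_j)$, and at most $B(2B+1)$ have $b_jx\in\Delta(a_i)$. Hence some pair has neither property, and for this pair
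\[
f(b_ja_ix)=f(a_ix)=f(x)\ne f(y)=f(b_jx)=f(a_ib_jx).
\]
Thus the commutator $c_n=(b_ja_i)^{-1}a_ib_j\in N_{k+1}$ moves $x$. Since $i,j\ge n$, we have $c_n\to\id$. By the rules for products and inverses, $(c_n)$ is tame at $x$. So $x$ is $(k+1)$-mobile, which completes the induction.

\step{Step 2: The claim in the causal case.}
For $H\in\mathcal H$, a member $O$ of a fixed countable base of $G$, and $r\in\Q$, consider the set
\[
\{t>r: f\circ u=f\text{ on }(r,t)\text{ for some }u\in H\cap O\}.
\]
Let $C_f$ consist of the suprema of those of these countably many sets that are non-empty and bounded. If one of the sets contains a point $x\notin C_f$, then it contains a larger number. This gives the following property.
\begin{itemize}
\item[(B)] Let $x\notin C_f$, let $r<x$ be rational, and let $u\in H$ satisfy $f\circ u=f$ on $(r,x)$. Then $u$ is a limit of elements $v\in H$ with $f\circ v=f$ on $(r,x]$.
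\end{itemize}
In this step, call $x$ \emph{$k$-mobile} if there are $r<x$ and $a_n\to\id$ in $N_k$ with $a_nx<x$ and $f\circ a_n=f$ on $(r,x)$ for all $n$. If $x\notin C_f$, then by increasing $r$ to a rational and applying (B), we can arrange that $f\circ a_n=f$ on $(r,x]$. We verify mobility by the following criterion.
\begin{itemize}
\item[(C)] Let $(u_n)$ and $(v_n)$ have the same limit in $G$, and let $r<x$. Assume that, for all large $n$, we have $v_n^{-1}u_n\in N_k$, $u_nx\ne v_nx$, and $f\circ u_n=f\circ v_n=f$ on $(r,x)$. Then $x$ is $k$-mobile.
\end{itemize}
To prove (C), exchange $u_n$ and $v_n$ where necessary so that $u_nx<v_nx$. Then $c_n=v_n^{-1}u_n\to\id$ and $c_nx<x$. Fix $r'\in(r,x)$. For large $n$ the map $c_n$ sends $(r',x)$ into $(r,x)$, so $f(c_nz)=f(v_nc_nz)=f(u_nz)=f(z)$ for $z\in(r',x)$.

Suppose again that $(x,g)$ is a conflict with $x$ and $y=gx$ outside $C_f$, and run the same induction. By (B) there are $r<x$ and $v_n\to g$ in $gN$ such that $f\circ g=f$ on $(r,x)$ and $f\circ v_n=f$ on $(r,x]$. Then $v_nx\ne gx$, so (C) with $u_n=g$ shows that $x$ is $0$-mobile.

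Let $x$ and $y$ be $k$-mobile, where $k<s$. Choose witnesses $(a_n)$ and $(a_n')$ and a number $r<x$ such that
\[
f\circ g=f\text{ on }(r,x),\qquad f\circ a_n=f\text{ on }(r,x],\qquad f\circ a_n'=f\text{ on }(gr,y].
\]
Put $b_n=g^{-1}a_n'g\in N_k$, so that $b_n\to\id$ and $b_nx<x$. Fix $r<r_1<r_2<x$ and let $n$ be large. Then $b_n$ maps $(r_1,x]$ into $(r,x)$, whence
\[
f(b_nz)=f(gb_nz)=f(a_n'gz)=f(gz)\quad\text{for }z\in(r_1,x].
\]
In particular $f\circ a_n=f\circ b_n=f$ on $(r_1,x)$. Both $a_n$ and $b_n$ map $(r_2,x]$ into $(r_1,x)$. On $(r_2,x]$ we therefore have
\[
f\circ(a_nb_n)=f\circ b_n=f\circ g,\qquad f\circ(b_na_n)=f\circ a_n=f.
\]
These two functions equal $f$ on $(r_2,x)$ and differ at $x$. By (C) with $u_n=a_nb_n$ and $v_n=b_na_n$, the point $x$ is $(k+1)$-mobile. As before, we reach a contradiction at $k=s$. The claim is proved.

\step{Step 3: The predictor.}
We treat both cases together. Write $(f,x)\approx(h,y)$ if there is $g\in G$ with $gx=y$ and $h\circ g=f$ on a window at $x$. This is an equivalence relation. Fix a well-ordering $\preceq$ of $Y^{\R^d}$, a default label, and a set $C_h$ as in the claim for each $h$.

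Given $(f,x)$, let $h_{f,x}$ be the least $h$ such that $(f,x)\approx(h,y)$ for some $y$. If, for this $h$, the point $y$ can be taken outside $C_h$, put $Pf(x)=h(y)$. By the claim, the value is the same for all such $y$. Otherwise let $Pf(x)$ be the default label. Since $Pf(x)$ depends only on the class of $(f,x)$, the map $P$ is local or causal, respectively. It is equivariant because $(f\circ g,x)\approx(f,gx)$.

To count the errors we use one more property of windows.
\begin{itemize}
\item[(D)] If every point $x$ of a set $E$ has a window $D_x$ with $E\cap D_x$ countable, then $E$ is countable.
\end{itemize}
In the local case this is Lindel\"of's theorem for the open sets $D_x\cup\{x\}$. In the causal case Lindel\"of's theorem shows that $E\cap\bigcup_{x\in E}D_x$ is countable. The remaining points $x\in E$ have pairwise disjoint intervals $D_x$, so there are only countably many of them too.

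Fix $f$ and write $h_x=h_{f,x}$. Choose $g_x\in G$ and a window $D_x$ at $x$ on which $h_x\circ g_x=f$. For $z\in D_x$ we have $(f,z)\approx(h_x,g_xz)$, and so $h_z\preceq h_x$. It follows that $x\mapsto h_x$ takes only countably many values. Otherwise there would be points $x_\xi$, $\xi<\omega_1$, with $h_{x_\xi}$ strictly increasing. Each $D_{x_\xi}$ would contain only countably many of these points, contradicting (D).

Next, if $z\in D_x$, $h_z=h_x$ and $g_xz\notin C_{h_x}$, then $Pf(z)=h_x(g_xz)=f(z)$. So for each $h$, the set $E=\{x\in E_f:h_x=h\}$ satisfies $E\cap D_x\subset g_x^{-1}C_h$ for all $x\in E$. By (D) it is countable. Hence $E_f$ is countable, which proves (i).

\step{Step 4: The network.}
Let $\mathcal L(X,\tilde f)$ be a network given by Lemma \ref{lem:interp} for $X$ and $u=P\tilde f$. By locality $P\tilde f=Pf$, which yields \eqref{eq:test}. Since $Pf=f$ outside a countable set, \eqref{eq:train} follows as well.
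\end{proof}

One may suspect that solvability is only a convenience of the proof. Among Lie groups it is necessary, even if we give up locality, tolerate any null set of errors, and fix the size of the test set in advance.

\begin{theorem}\label{thm:dichotomy}
Let $G$ be a Lie transformation group on $\R^d$, and let $Y\supset\{0,1\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] The group $G^0$ is solvable.
\item[(b)] There is a $G$-equivariant local predictor all of whose error sets are countable.
\item[(c)] For some $k\ge1$ there is a $G$-equivariant learner that, for every $f$, succeeds at almost every point of $(\R^d)^k$.
\end{enumerate}
More precisely, if $G^0$ is not solvable, then there are a non-empty open set $\Omega\subset\R^d$ and a function $f\colon\R^d\to\{0,1\}$ vanishing outside $\Omega$ with the following property. For every $G$-equivariant learner and every $k\ge 1$, the set of points of $\Omega^k$ at which the learner succeeds for $f$ has inner measure zero. If $G$ is connected with Lie algebra $\mathfrak{su}(2)$ or $\mathfrak{sl}_2(\R)$, then $\Omega$ can be any non-empty open $G$-invariant set that contains no point fixed by all of $G$.
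\end{theorem}

\begin{proof}
Theorem \ref{thm:main} with $N=G^0$ shows that (a) implies (b), and we have already noted that (b) implies (c). It remains to prove the more precise statement. We will construct $f$ together with continuum many transformations, each of which preserves $f$ at all points but one.

Let $G^0$ be non-solvable. By Levi's theorem its Lie algebra contains a non-zero semisimple subalgebra, and hence a copy $\mathfrak s$ of $\mathfrak{su}(2)$ or of $\mathfrak{sl}_2(\R)$, see \cite{Knapp}. Let $S$ be the simply connected group with Lie algebra $\mathfrak s$. It acts non-trivially on $\R^d$ through a homomorphism $S\to G$, which is onto in the situation of the last sentence of the theorem. Let $\Omega$ be any non-empty open $S$-invariant set that contains no point fixed by all of $S$. The complement of the fixed set is an example.

The inclusion of $\mathfrak s$ as a real form of $\mathfrak{sl}_2(\CC)$ integrates to an analytic homomorphism $\pi\colon S\to\SL_2(\CC)$. Through $\pi$, the group $S$ also acts on the projective line $\mathbb P^1(\CC)$. Call a subset of $S$ \emph{thin} if it is the zero set of a real-analytic function on $S$ that is not identically zero.

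\step{Step 1: A Borel set $A\subset S$ of positive Haar measure is not covered by fewer than $\cont$ thin sets.}
Since $S$ is connected, none of the defining functions vanishes on an open set. Passing to a chart, it suffices to prove the statement for Lebesgue measure on $(0,1)^n$, and we use induction on $n$. For $n=1$, each function has countably many zeros, whereas $|A|=\cont$. For $n>1$, Fubini's theorem gives $\cont$ values of $t$ for which the slice of $A$ in $\{t\}\times(0,1)^{n-1}$ has positive measure. Each function vanishes identically on only countably many slices, as one sees on a transversal line through a point where it is non-zero. So there is a slice of positive measure on which none of the functions vanishes identically, and the induction hypothesis applies to it.

\step{Step 2: Word equations define thin sets.}
Let $m\ge1$, let $n_1,\dots,n_m$ be non-zero integers, and let $h_0,\dots,h_m\in\SL_2(\CC)$ with $h_i\ne\pm I$ for $0<i<m$. Put
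\[
w(t)=h_0t^{n_1}h_1\cdots t^{n_m}h_m .
\]
We claim that $\{g\in S: w(\pi(g))\zeta=\zeta'\}$ is thin for all $\zeta,\zeta'\in\mathbb P^1(\CC)$.

Choose distinct $p,q\in\mathbb P^1(\CC)$, both different from $h_m\zeta$ and $h_0^{-1}\zeta'$, such that $h_i\{p,q\}\cap\{p,q\}=\varnothing$ for $0<i<m$. Each of these $h_i$ has at most two fixed points, so only finitely many choices of $p$, and then of $q$, are excluded. Let $t\in\SL_2(\CC)$ have attracting fixed point $p$ and repelling fixed point $q$. As $j\to\infty$, the maps $t^{j}$ and $t^{-j}$ converge to the constants $p$ and $q$, locally uniformly outside $\{p,q\}$. Evaluating the word from right to left, we see that $w(t^j)\zeta$ converges to $h_0p$ or $h_0q$. Hence $w(t^j)\zeta\ne\zeta'$ for large $j$.

Let $v,v'\in\CC^2$ represent $\zeta,\zeta'$. We have shown that the holomorphic function $\varphi(t)=\det(w(t)v,v')$ on the connected manifold $\SL_2(\CC)$ is not identically zero. Then neither is the entire function $\varphi\circ\exp$, and so it does not vanish identically on the real form $\mathfrak s$. The function $|\varphi\circ\pi|^2$ now proves the claim.

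\step{Step 3: Stabilisers have a countable orbit.}
Let $x\in\Omega$, and let $S_x$ be its stabiliser, a proper closed subgroup of $S$. We claim that there is $\zeta_x\in\mathbb P^1(\CC)$ for which $S_x\zeta_x$ is countable. If $S_x$ is discrete, then it is countable and any point will do. Otherwise its Lie algebra has dimension one or two, so it is solvable. By Lie's theorem it has a common eigenline in $\CC^2$. There are at most two such lines, because a non-zero traceless matrix has at most two eigenlines. The group $S_x$ normalises its Lie algebra and therefore permutes these lines. Let $\zeta_x$ be one of them.

\step{Step 4: Recurrence.}
Let $S$ act diagonally on $(\R^d)^k$. This action preserves null sets. Let $K\subset\Omega^k$ be compact and of positive measure. We claim that for some $\mathbf x\in K$ the closed set $\{g\in S:g\mathbf x\in K\}$ has positive Haar measure. Suppose not. For every $\mathbf z\in(\R^d)^k$, the set $\{g:g\mathbf z\in K\}$ is empty or a right translate of one of these sets, so it is null. By Fubini's theorem $g^{-1}K$ is null for almost every $g$, which is impossible.

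\step{Step 5: Choosing the transformations.}
Let $(K_\alpha)_{\alpha<\cont}$ list all compact subsets of positive measure of all the spaces $\Omega^k$, $k\ge1$. Choose $\mathbf x_\alpha\in K_\alpha$ as in Step 4, let $x_\alpha\in\Omega$ be its first entry, and put $\zeta_\alpha=\zeta_{x_\alpha}$. We recursively choose $g_\alpha\in S$ such that
\begin{enumerate}
\item[(1)] $g_\alpha\mathbf x_\alpha\in K_\alpha$;
\item[(2)] if $w$ is a reduced word in the letters $g_\beta^{\pm1}$, $\beta\le\alpha$, in which the index $\alpha$ occurs, then $w\zeta_\gamma\notin S_{x_\gamma}\zeta_\gamma$ for all $\gamma\le\alpha$.
\end{enumerate}
Here words are formal, and they act through their values in $S$. Suppose that $g_\beta$ has been chosen for all $\beta<\alpha$. By (2), every non-empty reduced word in these letters moves $\zeta_0$, so its image under $\pi$ is not $\pm I$. Thus each word $w$ in (2), regarded as a function of the unknown $g_\alpha$, has the form considered in Step 2. For each $w$, each $\gamma\le\alpha$ and each of the countably many $\zeta'\in S_{x_\gamma}\zeta_\gamma$, the equation $w\zeta_\gamma=\zeta'$ excludes a thin set of candidates. These are at most $|\alpha|+\aleph_0<\cont$ thin sets. Condition (1) holds on a closed set of positive measure, so Step 1 provides $g_\alpha$.

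Applying (2) at the largest index that occurs in a word, we obtain
\begin{equation}\label{eq:nofix}
wx_\alpha\ne x_\alpha\quad\text{for every reduced word $w$ in which the index $\alpha$ occurs.}
\end{equation}

\step{Step 6: The labels.}
Consider the multigraph with vertex set $\Omega$ that has one edge $e(\alpha,z)$ joining $z$ to $g_\alpha z$ for each $\alpha<\cont$ and $z\in\Omega$. Call the edges $e(\alpha,x_\alpha)$ \emph{marked}. A closed walk that starts at $x_\alpha$, uses $e(\alpha,x_\alpha)$ and repeats no edge would spell a word that fixes $x_\alpha$ and contains the index $\alpha$. This word would be reduced, since two adjacent inverse letters traverse the same edge. That contradicts \eqref{eq:nofix}. So every marked edge is a bridge, and every closed walk crosses it an even number of times.

Choose a base point in each connected component. For $z\in\Omega$, let $f(z)\in\{0,1\}$ be the parity of the number of crossings of marked edges along a walk from the base point to $z$. This does not depend on the walk. Put $f=0$ outside $\Omega$. Then, for every $\alpha$, the functions $f\circ g_\alpha$ and $f$ differ at $x_\alpha$ and nowhere else.

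Let $L$ be a $G$-equivariant learner, and let $X$ be the set of entries of $\mathbf x_\alpha$. Since $f\circ g_\alpha=f$ outside $X$,
\[
L(X,f)(x_\alpha)=L(X,f\circ g_\alpha)(x_\alpha)=L(g_\alpha X,f)(g_\alpha x_\alpha).
\]
But $f(x_\alpha)\ne f(g_\alpha x_\alpha)$. Hence $L$ fails at $\mathbf x_\alpha$ or at $g_\alpha\mathbf x_\alpha$, and both points lie in $K_\alpha$. The set of points of $\Omega^k$ at which $L$ succeeds therefore contains no compact set of positive measure.
\end{proof}

We record what this means for the most familiar symmetries.

\begin{corollary}\label{cor:rigid}
Let $Y\supset\{0,1\}$. There is a learner that succeeds almost everywhere for every $f$ and is equivariant under all rigid motions of $\R^d$ if and only if $d\le2$. For the group of all invertible affine maps, there is one if and only if $d=1$.
\end{corollary}

\begin{proof}
The isometry groups of $\R$ and $\R^2$ and the affine group of $\R$ are solvable. The remaining groups contain $\mathrm{SO}(3)$ or $\SL_2(\R)$.
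\end{proof}

For $d\ge3$ the obstruction already occurs inside the cube used in \cite{DLphi}. Let $\mathrm{SO}(3)$ rotate the first three coordinates about the centre of the cube, and let $\Omega$ be the open inscribed ball with the fixed points removed.

Finally, we turn to the question of Bajpai and Velleman. Here the predictor may see the entire past.

\begin{corollary}\label{cor:analytic}
There is $f\colon\R\to\{0,1\}$ with the following property. Let $P\colon\{0,1\}^\R\to\{0,1\}^\R$ be such that $Ph(x)$ depends only on $x$ and $h|_{(-\infty,x)}$, and such that $P(h\circ g)=(Ph)\circ g$ for all $h$ and all increasing real-analytic diffeomorphisms $g$ of $\R$. Then $\{x:Pf(x)\ne f(x)\}$ meets every measurable set of positive measure. In particular, no such $P$ is good.
\end{corollary}

\begin{proof}
The group $\SL_2(\R)$ acts analytically and transitively on the circle of rays in $\R^2$. This action lifts to a transitive action of its universal cover on $\R$ by increasing analytic diffeomorphisms. The resulting transformation group $G$ is connected and has Lie algebra $\mathfrak{sl}_2(\R)$. Put $L(\{x\},h)(x)=Ph(x)$, and let $L$ guess $0$ on all larger sets. This is a $G$-equivariant learner. Apply Theorem \ref{thm:dichotomy} with $\Omega=\R$ and $k=1$.
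\end{proof}

The same passage from predictors to learners applies to any Lie transformation group $G$ of increasing maps of $\R$. Together with the causal part of Theorem \ref{thm:main}, it shows that, for two or more labels, a good $G$-anonymous predictor in the sense of \cite{BV,CE} exists if and only if $G^0$ is solvable.

\section{Discussion}

Theorems \ref{thm:main} and \ref{thm:dichotomy} determine which Lie transformation groups an oracle can respect. We close with some remarks on their scope and on the origin of the methods.

The bound on the number of errors cannot be lowered. A local predictor gives the same output for the zero function and for the indicator function of $\Z^d$, so it errs infinitely often on one of them. Depth, on the other hand, plays no role. The construction in \cite{DLphi} uses two hidden layers, and the reduction to one is only the routine Lemma \ref{lem:interp}. Note also that locality and equivariance are asserted for the predicted labels \eqref{eq:test}, and not for the values of the network elsewhere.

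The threshold $d\le2$ in Corollary \ref{cor:rigid} is the one known from the Banach--Tarski paradox, but free subgroups alone are not the obstruction. The group $\R^3\rtimes\mathrm{GL}_3(\Q)$ contains non-abelian free groups of rotations, and Theorem \ref{thm:main} applies to it. That theorem also covers infinite-dimensional groups, such as the group of all maps
\[
(x_1,\dots,x_d)\mapsto\bigl(x_1+c,\ x_2+\phi_2(x_1),\ \dots,\ x_d+\phi_d(x_1,\dots,x_{d-1})\bigr)
\]
with continuous $\phi_2,\dots,\phi_d$. We do not have a characterisation for arbitrary groups of homeomorphisms. In particular, we do not settle the case of increasing polynomials, which is also raised in \cite{BV}.

Corollary \ref{cor:analytic} gives an error set of full outer measure, which suffices to exclude a good predictor. Under the continuum hypothesis and with a larger label set, \cite{CCL} obtains failure almost everywhere. We do not claim this stronger form of failure in ZFC.

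Several of our ingredients are borrowed. Guessing according to the least consistent function is the method of Hardin and Taylor \cite{HT08,HT09}. Its use modulo a group goes back to \cite{HTbook,BV,CE}, and the last two of these already use commutators to compare competing guesses. Those proofs remove all ambiguity by a special choice of the well-ordering. Ours tolerates a countable set of ambiguous points, which is found by separability and a descent through the derived series. In Theorem \ref{thm:dichotomy}, Step 2 is the classical ping-pong argument. Building free groups of rank $\cont$ by avoiding analytic sets is familiar from work of Sierpi\'nski, Mycielski and others on paradoxical decompositions, see \cite{TW}. What we add there is the choice of generators that turns one prescribed edge for each generator into a bridge.

\section*{Disclaimer}
The oracles constructed here use the axiom of choice and uncountably many training labels. They are existence results and do not provide algorithms.

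\small
\begin{thebibliography}{99}

\bibitem{ABCC}
M.~Aldi, J.~Buffkin II, C.~Cline, and S.~Cox.
\newblock Sparse systems of functions and quasi-analytic classes.
\newblock arXiv:2312.03238, 2023.

\bibitem{DLphi}
D.~Alfke, W.~Baines, J.~Blechschmidt, et al.
\newblock The Oracle of DLphi.
\newblock arXiv:1901.05744, 2019.

\bibitem{Arens}
R.~Arens.
\newblock Topologies for homeomorphism groups.
\newblock {\em Amer. J. Math.}, 68:593--610, 1946.

\bibitem{BV}
D.~Bajpai and D.~J. Velleman.
\newblock Anonymity in predicting the future.
\newblock {\em Amer. Math. Monthly}, 123:777--788, 2016. arXiv:1508.06865.

\bibitem{CCL}
B.~Cody, S.~Cox, and K.~Lee.
\newblock Sparse analytic systems.
\newblock {\em Forum Math. Sigma}, 11:e58, 2023. arXiv:2208.13725.

\bibitem{CW}
T.~Cohen and M.~Welling.
\newblock Group equivariant convolutional networks.
\newblock In {\em Proceedings of the 33rd International Conference on Machine Learning}, 2016.

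\bibitem{CE}
S.~Cox and M.~Elpers.
\newblock How robustly can you predict the future?
\newblock {\em Canad. J. Math.}, published online 2022. arXiv:2208.09722.

\bibitem{HT08}
C.~S. Hardin and A.~D. Taylor.
\newblock A peculiar connection between the axiom of choice and predicting the future.
\newblock {\em Amer. Math. Monthly}, 115:91--96, 2008.

\bibitem{HT09}
C.~S. Hardin and A.~D. Taylor.
\newblock Limit-like predictability for discontinuous functions.
\newblock {\em Proc. Amer. Math. Soc.}, 137:3123--3128, 2009.

\bibitem{HTbook}
C.~S. Hardin and A.~D. Taylor.
\newblock {\em The Mathematics of Coordinated Inference: A Study of Generalized Hat Problems}.
\newblock Springer, 2013.

\bibitem{Knapp}
A.~W. Knapp.
\newblock {\em Lie Groups Beyond an Introduction}.
\newblock Birkh\"auser, second edition, 2002.

\bibitem{Leshno}
M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken.
\newblock Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
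\newblock {\em Neural Networks}, 6:861--867, 1993.

\bibitem{TW}
G.~Tomkowicz and S.~Wagon.
\newblock {\em The Banach--Tarski Paradox}.
\newblock Cambridge University Press, second edition, 2016.

\end{thebibliography}

\end{document}
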